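# Privacy Preserving Multi-Agent Planning with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Beimel and Brafman showed that agents can plan together, without cryptography, while revealing only the public projection of their search tree (the PST). In their model, a variable used by two agents is public to all. We study variables that are private to groups of agents, and require that each coalition learn only its own projection of the search tree. Agents are honest but curious and computationally unbounded. They have private channels and know a bound on the problem size.

We prove two characterizations. Against arbitrary coalitions, private planning is possible if and only if every two groups are nested or disjoint. Against coalitions of at most $t$ of the $n$ agents, it is possible for every system of groups if and only if $t\le n/2$. This includes $t=n/2$, where there is no honest majority, and it extends to general families of coalitions. The impossibility results hold even for randomized planners with unlimited time and small constant error.

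Our planners are perfectly private but not efficient. As in the original model, they output the public actions of a plan. For nested or disjoint groups, a full plan costs no further leakage. For other groups we specify the further leakage.

## 1. Introduction

A manufacturer negotiates with two suppliers. The orders and replies that it exchanges with one supplier are known to both of them, and neither wants the other supplier to see them. Such information is common when independent organizations plan together. The standard model of privacy-preserving planning cannot express it, because each variable is either private to one agent or public. Bonisoli, Gerevini, Saetti, and Serina (2014) therefore introduced *subset-private* variables, each known to a specified group of agents.

For the standard model there is a precise guarantee. Beimel and Brafman (2018) call a planner *PST-indistinguishable* if it reveals only the projection of the search tree to the public variables. They establish this for a sequence of forward search algorithms leading to Secure MAFS (Brafman, 2015). The guarantee needs no cryptography and holds against coalitions of any size. They expect their approach to carry over to more refined notions of privacy, and leave this open. The impossibility results of Tožička, Štolba, and Komenda (2017) concern strong privacy, efficiency and particular classes of planners. Generic protocols (Goldreich, Micali, & Wigderson, 1987) can handle any groups, but only against computationally bounded agents.

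We ask when the guarantee survives for subset-private variables, so that a coalition learns only the projection of the search tree to the variables its members share. We assume honest but curious unbounded agents, private channels and a public size bound.

- **Arbitrary coalitions.** The guarantee is achievable exactly when every two groups are nested or disjoint. It already fails for the manufacturer and its two suppliers.
- **Arbitrary groups.** The guarantee is achievable for all systems of groups exactly when no two intersecting coalitions together contain all agents. For coalitions of size at most $t$, this means $t\le n/2$. General-purpose protocols without cryptography require $t<n/2$ (Ben-Or, Goldwasser, & Wigderson, 1988).

The obstacle is the order of the search. An agent may say how it would act in a situation only after that situation is known to be reachable. Someone has to speak first, and thereby learns which of its situations is reachable without the help of others. Its projection of the tree need not contain this fact.

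Impossibility results for multi-party privacy usually split the parties into two sides (Chor & Kushilevitz, 1991). This method is known to be incomplete (Chor & Ishai, 2001), and it fails here because every two-sided split of our problem has a private solution. We instead follow two splits at once and examine the first informative message. This adapts the two-party arguments of Kushilevitz (1992) and Maji, Prabhakaran, and Rosulek (2009). A related leak through the timing of moves was studied in games by Jakobsen, Sørensen, and Conitzer (2016).

Our planner for $t=n/2$ uses player simulation (Hirt & Maurer, 2000) and non-interactive secure computation (Feige, Kilian, & Naor, 1994; Beimel et al., 2014). The latter reveals a *residual function*: the outputs for all inputs that the coalition could have held. Halevi, Ishai, Kushilevitz, and Rabin (2018) study protocols that accept this leakage when there is no honest majority. For planning it is too much. Our main step is to bind every side to a two-party transcript first, after which the residual function contains nothing new.

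These are feasibility results, and we make no claim of efficiency. We also do not classify every combination of groups and coalitions.

Section 2 describes the model. Section 3 defines privacy and states the two theorems. Section 4 develops the planners, and Section 5 proves the lower bound and completes the proofs.

## 2. The Model

The agents are $[n]=\{1,\dots,n\}$, with $n\ge2$. We write $\bar U=[n]\setminus U$.

A *sharing structure* $\mathcal H$ is a family of nonempty subsets of $[n]$, called *scopes*, that contains $[n]$ and all singletons. It is *laminar* if every two scopes are nested or disjoint. A planning problem $\Pi$ of size $N$ over $\mathcal H$ has the following components.

- Each scope has $N$ propositions with publicly known names, not all of which need be used. A proposition is *private* if its scope is a singleton, and *shared* otherwise. It is *public* if its scope is $[n]$.
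- The goal $G$ is a publicly known set of literals over public propositions.
- An *action* is a triple $(i,\mathrm{pre},\mathrm{eff})$. Agent $i$ is its *owner*. The preconditions and effects are consistent sets of literals over propositions whose scopes contain $i$.
- The input $\Pi_i$ of agent $i$ is its set of actions and the initial values of its private propositions.

Shared propositions are initially false. This loses no generality, since a group can replace a proposition by its negation. For fixed $\mathcal H$, $N$ and $G$, each agent has finitely many possible inputs, and every combination of them is a problem. We write $\Pi_T=(\Pi_i)_{i\in T}$.

A *run* is a finite sequence of actions applicable from the initial state. Let $V$ be a set of shared propositions. The *label* $a|_V$ of an action $a$ keeps its owner and its literals over $V$. For a sequence $w$, the projection $w|_V$ replaces each action by its label and deletes the labels with no literals. Define
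$$\mathrm{Tree}_V(\Pi)=\{\,w|_V : w\text{ is a run of }\Pi\,\}.$$
This set is closed under prefixes, so it is a tree, possibly infinite. Each node determines the values of the propositions in $V$. If $V'\subseteq V$, then $\mathrm{Tree}_V$ determines $\mathrm{Tree}_{V'}$. We order sequences by length and then lexicographically.

**Definition 1.** For $T\subseteq[n]$, let $V(T)$ be the set of shared propositions whose scope meets $T$, and let $\partial T=V(T)\cap V(\bar T)$. The *projected search tree of $T$* is $\mathrm{PST}_T(\Pi)=\mathrm{Tree}_{V(T)}(\Pi)$. The *public tree* is the projection to the public propositions. A *solution* is a node of the public tree at which $G$ holds.

If the only scopes are $[n]$ and the singletons, then $\mathrm{PST}_T$ is the same for all nonempty $T$. It is then the PST of Beimel and Brafman, with each public action named by its owner and its public projection. Our notion of solution is also theirs. Full plans are treated in Section 4.4.

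Next, we describe what a set of agents $U$ can compute alone. A *$U$-run* is an applicable sequence made of actions of agents in $U$ and of arbitrary nonempty labels over $\partial U$ owned by agents outside $U$. Here a label is applied as an action. The set of $U$-runs depends only on $\Pi_U$.

A run $w$ gives a $U$-run $w^U$ by projecting the actions of $\bar U$ to $\partial U$. Note that $w^U|_{V(U)}=w|_{V(U)}$. The following is the usual composition principle of factored planning (cf. Amir & Engelhardt, 2003).

**Claim 1.**

(a) *If $u$ is a $U$-run, $u'$ is a $\bar U$-run, and $u|_{\partial U}=u'|_{\partial U}$, then some run $w$ has $w^U=u$ and $w^{\bar U}=u'$.*

(b) *Let $h\in\mathrm{Tree}_{\partial U}$, and let $\lambda$ be a label over $\partial U$ with owner in $U$. Then $h\lambda\in\mathrm{Tree}_{\partial U}$ if and only if some $U$-run projects to $h\lambda$.*

*Proof.* (a) Each position of the common projection corresponds to an action in one sequence and to its label in the other. Keep the action. In each gap before, between or after these positions, insert the remaining steps of $u$ and then those of $u'$.

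A proposition outside $\partial U$ is mentioned by at most one side, and evolves as in that side's sequence. A proposition in $\partial U$ evolves identically in both sequences. Hence all preconditions hold.

(b) If a run $w$ projects to $h\lambda$, so does $w^U$. Conversely, let a $U$-run $u$ project to $h\lambda$. Since $h\in\mathrm{Tree}_{\partial U}$, some $\bar U$-run $u'$ projects to $h$. The preconditions of $\lambda$ hold after $h$, so $u'\lambda$ is a $\bar U$-run. Apply (a). ∎

## 3. Privacy Guarantees

We make the following assumptions.

- Agents follow the algorithm, but a coalition may pool its information and has unlimited computing power.
- Communication proceeds in synchronous rounds, with a private channel between every two agents.
- Each agent can sample uniformly from any finite set. There is no trusted setup.
- $\mathcal H$, $N$ and $G$ are public.

A *coalition structure* $\mathcal Z$ is a nonempty family of proper subsets of $[n]$ that is closed under taking subsets. For $t<n$, let $\mathcal Z_t$ consist of the sets of size at most $t$. The *view* of $T$ consists of its members' inputs, coins and messages, with the rounds in which they occur.

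**Definition 2.** An algorithm is a *PST-indistinguishable planner against $\mathcal Z$ with error $\varepsilon$* if the following hold.

1. On a solvable problem, with probability at least $1-\varepsilon$ all agents output the same solution. On an unsolvable problem, with probability at least $1-\varepsilon$ no agent ever claims a solution.
2. Suppose $T\in\mathcal Z$, $\Pi_T=\Pi'_T$ and $\mathrm{PST}_T(\Pi)=\mathrm{PST}_T(\Pi')$. Then, for every $r$, the views of $T$ in the first $r$ rounds on $\Pi$ and on $\Pi'$ have statistical distance at most $\varepsilon$.

The planner is *perfect* if $\varepsilon=0$ and it always halts.

We call $(\mathcal H,\mathcal Z)$ *feasible* if a perfect planner exists for every $N$ and $G$. We call it *infeasible* if, for some $N$ and $G$, no planner has error below $1/63$.

**Theorem 1.** *Suppose that $\mathcal Z$ satisfies*
$$T,T'\in\mathcal Z\ \text{ and }\ T\cup T'=[n]\quad\Longrightarrow\quad T\cap T'=\emptyset. \tag{$*$}$$
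*Then $(\mathcal H,\mathcal Z)$ is feasible for every $\mathcal H$. If $(*)$ fails, then $(\mathcal H,\mathcal Z)$ is infeasible for some $\mathcal H$ that consists of $[n]$, the singletons and two pairs. In particular, $(\mathcal H,\mathcal Z_t)$ is feasible for every $\mathcal H$ if and only if $t\le n/2$.*

**Theorem 2.** *Let $n/2<t<n$, and suppose that every scope other than $[n]$ has at most $2t-n+1$ members. If $\mathcal H$ is laminar, then $(\mathcal H,\mathcal Z_t)$ is feasible, by a deterministic planner. Otherwise it is infeasible.*

The size condition in Theorem 2 holds automatically for arbitrary coalitions, where $t=n-1$. It also holds whenever the non-public scopes have at most two members. Thus, for pairwise sharing, the two theorems settle every threshold $t$.

## 4. PST-Indistinguishable Algorithms

We begin with a search between two sides. We then nest such searches to handle laminar structures. Finally, we combine searches across splits that cross each other.

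### 4.1 A Simple Algorithm

The first algorithm is the PST Forward Search of Beimel and Brafman, applied to the boundary between two sides.

**Claim 2.** *For every $U$, there is a deterministic two-party protocol on inputs $\Pi_U$ and $\Pi_{\bar U}$, with a fixed number of messages, whose transcript determines $\mathrm{Tree}_{\partial U}(\Pi)$ and is determined by it.*

*Proof.* The two sides build the tree level by level. For each node of the current level, each side lists in order the children whose last label it owns. It can compute them by Claim 1(b).

There are finitely many problems of size $N$. So, for some fixed $D$, the first $D$ levels determine the whole tree. The sides stop after $D$ levels. ∎

### 4.2 Nested Groups

Let $\mathcal H$ be laminar. Its scopes form a tree under inclusion, with root $[n]$ and the singletons as leaves. The *leader* of a scope is its smallest member.

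Let $V_K$ be the set of shared propositions whose scope contains $K$. By laminarity, $\partial K'=V_K$ for every child $K'$ of $K$. Also $\partial[n]=\emptyset$.

Given $h\in\mathrm{Tree}_{\partial K}$, the following procedure returns all labels $\lambda$ with owner in $K$ such that $h\lambda\in\mathrm{Tree}_{\partial K}$.

**Algorithm 1: Expand$(K,h)$**, run by the leader of $K$.

1. If $K$ is a singleton, compute the answer by Claim 1(b) and return it.
2. Let $\Gamma$ contain only the empty sequence, and let $\Lambda=\emptyset$.
3. Go in order over all sequences $g$ of at most $D_K$ labels over $V_K$, giving each a fixed time slot. If $g\notin\Gamma$, the slot is silent. Otherwise:
   - (a) Call Expand$(K',g)$ for every child $K'$ of $K$, and let $E$ be the union of the answers.
   - (b) If $g|_{\partial K}=h$, add to $\Lambda$ all nonempty labels $\lambda|_{\partial K}$ with $\lambda\in E$.
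   - (c) If $g|_{\partial K}\neq h$, let $\mu$ be the label that follows this prefix in $h$. If its owner is outside $K$, add $\mu$ to $E$.
   - (d) Add to $\Gamma$ every $g\lambda$, for $\lambda\in E$, that has length at most $D_K$ and whose projection to $\partial K$ is a prefix of $h$.
4. Return $\Lambda$.

The bounds $D_K$ are fixed from the root down. The bound $D_{[n]}$ is large enough that every solvable problem has a solution of at most this length. For any other non-singleton $K$, consider all problems and all $h\in\mathrm{Tree}_{\partial K}$ within the parent's bound. Choose $D_K$ so that $h$, and each child of $h$, is the projection of a node of $\mathrm{Tree}_{V_K}$ of depth at most $D_K$. These are finitely many requirements.

Slot lengths are fixed from the leaves up, so the timetable does not depend on the inputs. The planner calls Expand on $[n]$ and the empty sequence. The root's leader then announces the first solution in $\Gamma$, or that there is none.

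**Claim 3.** *For laminar $\mathcal H$, this is a deterministic perfect planner against all coalitions.*

*Proof.* We show from the leaves up that Expand is correct, and that for non-singleton $K$ it ends with
$$\Gamma=\{g\in\mathrm{Tree}_{V_K}: |g|\le D_K,\ g|_{\partial K}\text{ is a prefix of }h\}.$$

By induction, step 3(a) finds exactly the children of $g$ owned in $K$. A label owned outside $K$ mentions only propositions of $\partial K$. Hence the only other possible child in $\Gamma$ is the sequence $g\mu$ of step 3(c).

This sequence is indeed a node. Take a run $w$ with $w|_{V_K}=g$, and a run $w'$ whose projection to $\partial K$ is the prefix $(g|_{\partial K})\mu$ of $h$. Then apply Claim 1(a) to $w^K\mu$ and $(w')^{\bar K}$.

This proves the formula for $\Gamma$. By the choice of $D_K$, the set $\Lambda$ is correct, and so is the final announcement.

For privacy, consider the messages between the leader of $K$ and the leaders of its children. By induction from the root, the arguments and times of the calls to $K$ are determined by $\mathrm{Tree}_{\partial K}$, and hence by $\mathrm{Tree}_{V_K}$. By the formula for $\Gamma$ and the fixed timetable, the same holds for the calls to its children and their answers.

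A coalition $T$ that sees one of these messages meets $K$, so $V_K\subseteq V(T)$. The final announcement depends only on the public tree. Thus the view of $T$ is a function of $\Pi_T$ and $\mathrm{PST}_T$. ∎

### 4.3 Arbitrary Groups

A *cut* of $\mathcal Z$ is a partition $\{U,\bar U\}$ with both parts in $\mathcal Z$. The parts are called *sides*. We show that, under $(*)$, two-party protocols for all the cuts can be merged into one protocol. These protocols may disclose information in unrelated orders.

**Claim 4.** *Let $\mathcal Z$ satisfy $(*)$, and let $f_1,\dots,f_n$ be functions on a finite set $X_1\times\dots\times X_n$. Suppose that each cut $\{U,\bar U\}$ has a deterministic two-party protocol on $x_U$ and $x_{\bar U}$, with transcript $\tau_U(x)=\tau_{\bar U}(x)$. Suppose also that, for every side $U$ and every $i\in U$, the value $f_i(x)$ is determined by $x_U$ and $\tau_U(x)$.*

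*Then there is a protocol with a fixed number of rounds in which each agent $i$ always outputs $f_i(x)$. For every $T\in\mathcal Z$, the distribution of the view of $T$ is determined by $x_T$, by $(f_i(x))_{i\in T}$ and, if $T$ is a side, by $\tau_T(x)$.*

We use two published results.

**Fact A** (Hirt & Maurer, 2000). If no two members of a coalition structure cover $[n]$, then every finite functionality, possibly using uniform random choices, can be computed with perfect security against its honest but curious coalitions. That is, conditioned on all inputs and outputs, the distribution of a coalition's view depends only on its own inputs and outputs.

**Fact B** (Beimel et al., 2014). Every function $F$ on a finite product $\prod_vY_v$ has a *robust encoding*. This consists of jointly distributed keys $(R_v)_v$, independent of the input, and of *pieces* $z_v=\mathrm{Enc}_v(y_v,R_v)$, with two properties:

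- The pieces always determine $F(y)$.
- For every set $Q$ of indices, the joint distribution of $(R_v)_{v\in Q}$ and $(z_v)_{v\notin Q}$ depends on $y$ only through the residual function $y'_Q\mapsto F(y'_Q,y_{\bar Q})$.

For $Q=\emptyset$, the second property says that the distribution of the pieces depends only on $F(y)$.

*Proof of Claim 4.* Number the cuts $c=1,\dots,m$, and call the sides of cut $c$ $U_c^0$ and $U_c^1$. We place a virtual *server* at each vertex of the cube $\{0,1\}^m$. Agent $i$ is attached to the server $p(i)$ defined by $i\in U_c^{p(i)_c}$ for all $c$. This server receives $x_i$ and will return $f_i(x)$.

Let $Q_c^b=\{v:v_c=b\}$. The agents attached to this half-cube are exactly those in $U_c^b$. We first emulate the servers so that the side $U_c^b$ sees at most the half-cube $Q_c^b$, and other coalitions see no server. We then give a protocol for the servers that is private against half-cubes.

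*Emulating the servers.* For a vertex $v$, let
$$\mathcal Z_v=\mathcal Z\setminus\{U_c^{v_c}:1\le c\le m\}.$$
Every side $U$ is maximal in $\mathcal Z$, since a larger member would violate $(*)$ together with $\bar U$. So $\mathcal Z_v$ is closed under subsets. By $(*)$, two members of $\mathcal Z$ that cover $[n]$ form a cut, and one side of each cut has been removed. Hence Fact A applies to $\mathcal Z_v$.

Encode each value held by a server in a finite cyclic group, and keep it as a random additive sharing among all $n$ agents. Agent $i$ shares $x_i$. A server's coins are created by letting each agent choose a random share.

When server $v$ computes a message or an output, the agents apply Fact A for $\mathcal Z_v$. They map the sharings of the values held by $v$ to a fresh sharing of the result. At the end, all shares of $f_i(x)$ are sent to agent $i$.

Fix $T\in\mathcal Z$. Call a value *exposed* if it is an input or output of a member of $T$, or if $T=U_c^b$ and a server in $Q_c^b$ holds it. Give $T$ all shares of the exposed values and its own shares of the other values. Since $T\ne[n]$, the distribution of these shares depends only on the exposed values.

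Conditioned on all shares, the invocations of Fact A are independent. If $T\in\mathcal Z_v$, its view of an invocation for $v$ depends only on its own shares. If $T\notin\mathcal Z_v$, it has been given all inputs and outputs of that invocation. Therefore the view of $T$ can be sampled from the exposed values alone.

This settles every $T$ that is not a side. It remains to compute the outputs so that the joint view of each half-cube $Q_c^b$ can be sampled from $x_U$ and $\tau_U(x)$, where $U=U_c^b$. If $m=0$, the single server computes the outputs directly. Otherwise, pad each two-party protocol to have a fixed number of messages and a fixed order of speakers, and use the following algorithm.

**Algorithm 2: The protocol of the servers.**

*Phase 1.* For each cut $c$, independently, run its two-party protocol between $Q_c^0$ and $Q_c^1$ in encoded form. Each message is represented by one piece on every cube edge of direction $c$, and both endpoints keep that piece. The next message of a half-cube is thus a fixed function of the inputs and earlier pieces of this run held by its servers. (Extend this function arbitrarily to invalid data.) The message is sent as follows.

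1. A fixed server in the sending half draws fresh keys for a robust encoding of this function, and gives each server in that half its key.
2. Each server in that half sends its piece to its neighbor in direction $c$.

*Phase 2.* Let $y_v$ be the record of server $v$ in Phase 1: its inputs, its coins, and the messages it sent and received. For a tuple $y'$ of possible records, define
$$F_i(y')=\begin{cases}f_i(x')&\text{if $y'$ is an execution of Phase 1, on input $x'$,}\\ \bot&\text{if $y'$ is not an execution of Phase 1.}\end{cases}$$
For each agent $i$, do the following.

3. The server *opposite* to $p(i)$ in the cube draws fresh keys for a robust encoding of $F_i$, and gives each server its key.
4. Each server $v$ encodes $y_v$ and sends its piece to $p(i)$, which decodes $f_i(x)$.

Correctness follows from Fact B. For privacy, fix $Q=Q_c^b$ and $U=U_c^b$.

*Privacy of Phase 1.* In the run for a cut $c'\ne c$, pieces travel in direction $c'$, so they never enter or leave $Q$. Only keys do, and keys are independent of the inputs. The view of $Q$ in this run can therefore be sampled from $x_U$.

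In the run for $c$, the half-cube $Q$ receives the pieces of each message of $\bar U$, but none of their keys. Conditioned on the past, the distribution of these pieces depends only on that message. So the view of $Q$ in this run can be sampled from $x_U$ and $\tau_U(x)$.

*Privacy of Phase 2.* A half-cube contains exactly one of two opposite vertices. If $i\notin U$, then $Q$ contains the server that draws the keys and does not contain $p(i)$. It receives nothing from outside.

If $i\in U$, then $Q$ receives its own keys and the pieces of the other servers. By Fact B, it suffices to show that $Q$ already knows the residual function $y'_Q\mapsto F_i(y'_Q,y_{\bar Q})$.

The records $y_{\bar Q}$ come from a true execution. So $(y'_Q,y_{\bar Q})$ is an execution exactly when both of the following hold:

- The records $y'_Q$ follow the protocol and agree with each other.
- They contain the same messages to and from $\bar Q$ as $y_Q$.

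The servers in $Q$ can check both conditions from their own records.

Suppose the conditions hold, and let $x'_U$ be the inputs in $y'_Q$. All pieces in the run for $c$ pass between $Q$ and $\bar Q$, so they are the same as in the true execution. They determine the two-party transcript. Hence
$$\tau_U(x'_U,x_{\bar U})=\tau_U(x).$$
Since $i\in U$, the value $f_i(x'_U,x_{\bar U})$ is determined by $x'_U$ and $\tau_U(x)$.

Thus $y_Q$ and $\tau_U(x)$ determine the whole residual function. The keys for different agents $i$ are independent, so all of Phase 2 can be sampled from this information. ∎

**Claim 5.** *If $\mathcal Z$ satisfies $(*)$, then $(\mathcal H,\mathcal Z)$ is feasible for every $\mathcal H$.*

*Proof.* Let every $f_i(\Pi)$ be the first solution, or "unsolvable" if there is none. For each cut, use the protocol of Claim 2. Its transcript determines $\mathrm{Tree}_{\partial U}$, hence the public tree, and hence $f_i$. So Claim 4 applies.

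For nonempty $T$, the tree $\mathrm{PST}_T$ determines both the public tree and $\mathrm{Tree}_{\partial T}$. Therefore $\Pi_T$ and $\mathrm{PST}_T$ determine the distribution of the view of $T$. ∎

### 4.4 Recovering a Full Plan

To execute a solution, the groups must also agree on their non-public actions. A *full plan* gives each agent $i$ the sequence $w|_{V(\{i\})}$, for one common run $w$ that reaches the goal. Each agent then chooses any $\{i\}$-run with this projection. Since $V(\{i\})=\partial\{i\}$, applying Claim 1(a) to each agent in turn shows that these choices belong to a single run that reaches the goal.

**Claim 6.** *For laminar $\mathcal H$, a deterministic perfect planner against all coalitions can also output a full plan.*

*Proof.* After the search, the root's leader passes the solution to the leaders of its children. When the leader of a non-singleton $K$ receives $h$, it passes on the first $g\in\Gamma$ with $g|_{\partial K}=h$. Here $\Gamma$ is the set built by Expand$(K,h)$, and $g$ exists by the choice of $D_K$. These messages are sent at fixed times. By induction, $g$ is determined by $\mathrm{Tree}_{V_K}$, so privacy follows as in Claim 3.

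To see that one run realizes all the choices, process the scopes from the root down. Suppose $w$ realizes the choices made before $K$, and $w'$ realizes $g$. Combine $(w')^K$ with $w^{\bar K}$ by Claim 1(a). The result realizes $g$. Each earlier scope $K'$ contains $K$ strictly or is disjoint from it, so $V_{K'}\subseteq V(\bar K)$. Its choice is therefore preserved. ∎

For arbitrary groups, we let the agents commit in turn. Let $S_0$ be the set of runs whose public projection is the first solution. For $k=1,\dots,n$, let $\pi_k$ be the first element of $S_{k-1}|_{V(\{k\})}$, and let
$$S_k=\{w\in S_{k-1}:w|_{V(\{k\})}=\pi_k\}.$$
On unsolvable problems all these sets are empty.

**Claim 7.** *Under $(*)$, the agents can compute the full plan $(\pi_1,\dots,\pi_n)$ so that the distribution of the view of each $T\in\mathcal Z$ is determined by $\Pi_T$, $\mathrm{PST}_T$ and the sets $S_1|_{V(T)},\dots,S_n|_{V(T)}$.*

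*Proof.* Extend the protocol of Claim 2 by $n$ messages. Before the $k$th of them, both sides know $S_{k-1}|_{\partial U}$. Let $U$ be the side containing $k$.

By Claim 1(a), the set $\{w^U:w\in S_{k-1}\}$ consists of the $U$-runs $u$ such that $u|_{\partial U}\in S_{k-1}|_{\partial U}$ and $u|_{V(\{j\})}=\pi_j$ for all $j\in U$ with $j<k$. So $U$ can compute $\pi_k$ and $S_k|_{\partial U}$. It sends the latter, which has finitely many possible values. Now apply Claim 4. ∎

Unlike Claim 6, this claim allows leakage beyond $\mathrm{PST}_T$ on solvable problems. A coalition may learn which of its projected plans survive each commitment. We do not know whether this is avoidable.

## 5. A Lower Bound for Overlapping Groups

**Claim 8.** *Let $U_1,U_2$ be disjoint sets with $\bar U_1,\bar U_2\in\mathcal Z$. Suppose that $\mathcal H$ has intersecting scopes $e_1,e_2$, where $e_1$ meets $U_1$ but not $U_2$, and $e_2$ meets $U_2$ but not $U_1$. Then $(\mathcal H,\mathcal Z)$ is infeasible. This holds even if indistinguishability is required only for pairs of unsolvable problems.*

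*Proof.* Since $U_1\subseteq\bar U_2$ and $U_2\subseteq\bar U_1$, both $U_1$ and $U_2$ are in $\mathcal Z$. Choose two suppliers $A\in e_1\cap U_1$ and $B\in e_2\cap U_2$, and a manufacturer $C\in e_1\cap e_2$. Then $C$ lies in $W=[n]\setminus(U_1\cup U_2)$. All other agents have fixed inputs with no actions.

*The problems.* For $k\in\{1,2,3\}$, scope $e_1$ has propositions $\mathit{ask}_k$, $\mathit{yes}_k$ and $\mathit{no}_k$. Agent $A$ has a parameter $\alpha\in\{0,1,2,3\}$. For each $k$, it has one action that requires and deletes $\mathit{ask}_k$. This action adds $\mathit{yes}_k$ if $k=\alpha$, and adds $\mathit{no}_k$ otherwise. Agent $B$ behaves in the same way on scope $e_2$, with a parameter $\beta\in\{0,1,2,3\}$.

Agent $C$ has parameters $i,j\in\{1,2,3\}$. It uses a constant number of private propositions as a program counter, and can do the following once.

1. It either asks $A$ question $i$ or asks $B$ question $j$. It then reads the answer.
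2. If that answer is no, it may put one question to the other supplier, and then read the answer. This is a question $k\ne i$ to $A$, or a question $l\ne j$ to $B$.
3. If the second answer is yes, it may add the single public proposition that forms the goal.

Apart from the program counter, an asking action only adds the question's proposition. A reading action only has the answer's proposition as a precondition.

Call this problem $\Pi(\alpha,\beta,i,j)$. We use three properties.

- **(P1)** The problems $\Pi(0,0,i,j)$ are unsolvable, and their trees $\mathrm{PST}_{U_1}$ and $\mathrm{PST}_{U_2}$ do not depend on $(i,j)$. Indeed, each of these coalitions sees only one of $e_1,e_2$. Its tree has one branch per question, on which the question is asked, answered no, and read.
- **(P2)** For $k\ne i$, the problems $\Pi(0,j,i,j)$ and $\Pi(k,j,i,j)$ are unsolvable and have the same runs. Indeed, $B$ answers yes only to question $j$, so $A$ is only ever asked question $i$. Symmetrically, for $l\ne j$, the problems $\Pi(i,0,i,j)$ and $\Pi(i,l,i,j)$ are unsolvable and have the same runs.
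- **(P3)** For $k\ne i$, the problem $\Pi(k,0,i,j)$ is solvable.

*Likelihood ratios.* Consider a planner with error $\varepsilon$. Split each round into three steps, which list the outgoing messages of $U_1$, of $U_2$ and of $W$. A *history* $\omega$ records, up to some step, all messages between these three blocks and any output of $C$. Both $\bar U_1$ and $\bar U_2$ see the entire history.

Let $\sigma$ consist of the messages in $\omega$ that enter or leave $U_1$, and let $\rho$ be the same for $U_2$. The three blocks use independent coins. So the probability of $\omega$ on $\Pi(\alpha,\beta,i,j)$ factors as
$$a_\alpha(\sigma)\,b_\beta(\rho)\,c_{ij}(\omega).$$
Here $a_\alpha(\sigma)$ is the probability that $U_1$ sends the outgoing messages of $\sigma$ when fed the incoming ones. The other two factors are defined similarly.

On histories that are possible when $\alpha=\beta=0$, define
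$$L_k=\frac{a_k(\sigma)}{a_0(\sigma)},\qquad M_l=\frac{b_l(\rho)}{b_0(\rho)}\qquad(k,l\in\{1,2,3\}).$$
All six ratios start at $1$. The $L_k$ change only in steps of $U_1$, and the $M_l$ only in steps of $U_2$. We say that a ratio *drops* when it first falls below $1/2$.

Let $g_1$ be the index of the first $L_k$ to drop, taking the smallest index in a tie. It is undefined if none drops. Define $g_2$ in the same way from the $M_l$. Then $g_1$ is a function of the view of $U_1$, and $g_2$ of the view of $U_2$. Neither definition involves $(i,j)$.

On $\Pi(0,0,1,1)$, choose $i$ with $\Pr[g_1=i]\le1/3$ and $j$ with $\Pr[g_2=j]\le1/3$. Fix these values. Write $P_{\alpha\beta}$ for probability on $\Pi(\alpha,\beta,i,j)$, and let $P=P_{00}$.

Indistinguishability extends from events in the first $r$ rounds to increasing unions of such events. By (P1), privacy against $U_1$ and $U_2$ therefore gives
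$$P(g_1=i)+P(g_2=j)\le\tfrac23+2\varepsilon. \tag{1}$$
We now show that the first ratio to drop is nevertheless almost always $L_i$ or $M_j$. Let $\theta$ be the first step at which any of the six ratios drops.

*Some ratio drops.* Fix $k\ne i$. A history with $L_k\ge1/2$ is at most twice as likely under $P$ as under $P_{k0}$. Hence the $P$-probability that, after $r$ rounds, no ratio has dropped and $C$ has claimed no solution is at most
$$2\,P_{k0}(C\text{ claims no solution within }r\text{ rounds}).$$
By (P3), the limit of this bound is at most $2\varepsilon$. Under $P$, agent $C$ claims a solution with probability at most $\varepsilon$. Thus
$$P(\theta=\infty)\le3\varepsilon. \tag{2}$$

*The other four ratios rarely drop first.* Fix $k\ne i$. Let $\mathcal E_k$ be the set of histories of positive $P$-probability that end at step $\theta$ with $L_k<1/2$. None of them is a prefix of another. The last step of each is a step of $U_1$, so $M_j\ge1/2$ still holds. By (P2) and privacy against $\bar U_1$,
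$$\varepsilon\ \ge\ P_{0j}(\mathcal E_k)-P_{kj}(\mathcal E_k)=\sum_{\omega\in\mathcal E_k}P(\omega)\,M_j(\omega)\bigl(1-L_k(\omega)\bigr)\ \ge\ \tfrac14P(\mathcal E_k).$$
So $L_k$ drops at step $\theta$ with probability at most $4\varepsilon$. By symmetry, using privacy against $\bar U_2$, the same holds for each $M_l$ with $l\ne j$.

Suppose that $\theta$ is finite and none of these four events occurs. Then the ratio that drops at $\theta$ is $L_i$ or $M_j$, and so $g_1=i$ or $g_2=j$. Together with (2), this gives
$$P(g_1=i)+P(g_2=j)\ge1-19\varepsilon.$$
Comparing with (1), we get $21\varepsilon\ge1/3$, that is, $\varepsilon\ge1/63$. Indistinguishability was used only for the unsolvable problems in (P1) and (P2). ∎

The proof puts no bound on the number of rounds, so random delays and padding cannot remove the leak. Allowing further leakage about the chosen plan, as in Claim 7, does not help either.

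*Proof of Theorem 1.* If $(*)$ holds, apply Claim 5.

Otherwise, take intersecting $T_1,T_2\in\mathcal Z$ that cover $[n]$. The sets $U_1=\bar T_1$ and $U_2=\bar T_2$ are nonempty and disjoint. Choose $A\in U_1$, $B\in U_2$ and $C\in T_1\cap T_2$. Apply Claim 8 with $e_1=\{A,C\}$ and $e_2=\{B,C\}$.

Finally, two intersecting sets of size at most $t$ can cover $[n]$ exactly when $2t>n$. ∎

*Proof of Theorem 2.* If $\mathcal H$ is laminar, apply Claim 3.

Otherwise, there are intersecting scopes $e_1,e_2$, with agents $A\in e_1\setminus e_2$ and $B\in e_2\setminus e_1$. Let $s=n-t$. By the size condition, $\bar e_1$ and $\bar e_2$ each have at least $2s-1$ members.

Choose $U_1\subseteq\bar e_2$ of size $s$ containing $A$. It does not contain $B$, and it has at most $s-1$ members in $\bar e_1$. So we can choose $U_2\subseteq\bar e_1\setminus U_1$ of size $s$ containing $B$. Both $\bar U_1$ and $\bar U_2$ have size $t$, and Claim 8 applies. ∎

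## References

Amir, E., & Engelhardt, B. (2003). Factored planning. In *IJCAI*, pp. 929–935.

Beimel, A., & Brafman, R. I. (2018). Privacy preserving multi-agent planning with provable guarantees. arXiv:1810.13354.

Beimel, A., Gabizon, A., Ishai, Y., Kushilevitz, E., Meldgaard, S., & Paskin-Cherniavsky, A. (2014). Non-interactive secure multiparty computation. In *CRYPTO*.

Ben-Or, M., Goldwasser, S., & Wigderson, A. (1988). Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*.

Bonisoli, A., Gerevini, A., Saetti, A., & Serina, I. (2014). A privacy-preserving model for the multi-agent propositional planning problem. In *ICAPS'14 Workshop on Distributed and Multi-Agent Planning*.

Brafman, R. I. (2015). A privacy preserving algorithm for multi-agent planning and search. In *IJCAI*, pp. 1530–1536.

Chor, B., & Ishai, Y. (2001). On privacy and partition arguments. *Information and Computation*, 167(1).

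Chor, B., & Kushilevitz, E. (1991). A zero-one law for Boolean privacy. *SIAM Journal on Discrete Mathematics*, 4(1).

Feige, U., Kilian, J., & Naor, M. (1994). A minimal model for secure computation. In *STOC*.

Goldreich, O., Micali, S., & Wigderson, A. (1987). How to play any mental game. In *STOC*, pp. 218–229.

Halevi, S., Ishai, Y., Kushilevitz, E., & Rabin, T. (2018). Best possible information-theoretic MPC. In *TCC*.

Hirt, M., & Maurer, U. (2000). Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 13(1).

Jakobsen, S. K., Sørensen, T. B., & Conitzer, V. (2016). Timeability of extensive-form games. In *ITCS*.

Kushilevitz, E. (1992). Privacy and communication complexity. *SIAM Journal on Discrete Mathematics*, 5(2).

Maji, H. K., Prabhakaran, M., & Rosulek, M. (2009). Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation. In *TCC*.

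Tožička, J., Štolba, M., & Komenda, A. (2017). The limits of strong privacy preserving multi-agent planning. In *ICAPS*, pp. 297–305.
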